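# Ranked Pairs with Fixed Tie-Breaking Is a Bayesian Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia (2016) asked whether some refinement of ranked pairs is a Bayesian estimator (BE). We prove that ranked pairs itself is one, for every number of alternatives and every fixed tie-breaking order. The model has a finite parameter space, the uniform prior, i.i.d. votes over linear orders, and the top loss function. Its BE agrees with ranked pairs on every profile of every size. Hence a BE can be computable in polynomial time and satisfy monotonicity, the Condorcet and Smith criteria, and independence of clones (for clones that are consecutive in a tie-breaking ranking). We also construct a neutral BE that refines ranked pairs, and we show that for three or more alternatives the version that keeps all tied winners is not the BE of any finite framework. The main theorem extends to the ranked agenda rule in judgment aggregation.

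## 1 Introduction

A voting rule can be defended by the axioms it satisfies, or by showing that it makes the best decision when votes are noisy observations of a ground truth. Tideman's *ranked pairs* [12] is a leading example of the first kind. It locks pairwise comparisons from the strongest to the weakest and skips those that would create a cycle. It is monotonic, it elects Condorcet winners, and with suitable tie-breaking it is unaffected by the nomination of near-duplicate alternatives, called *clones* [15].

Ranked pairs has lacked a defense of the second kind. Conitzer and Sandholm [6] proved that it is not a maximum likelihood estimator (MLE) when votes are i.i.d. given the correct winner or the correct ranking. Azari Soufiani et al. [2] proposed the larger class of Bayesian estimators, aiming at rules that are statistically optimal, fair, and easy to compute. Xia [13] showed that this class is restrictive too, since no BE satisfies the strict Condorcet criterion. He asked how fair BEs can be designed, and left open whether ranked pairs has a Bayesian refinement. We study the following questions.

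**Q1.** Is ranked pairs, or a refinement of it, a Bayesian estimator?

**Q2.** Can a Bayesian estimator combine the Condorcet criterion, monotonicity, and polynomial-time computation with independence of clones?

**Our Contributions.** Our main result (Theorem 3) answers Q1. Fix the alternatives, a tie-breaking order $\tau$, and $0<\varepsilon<1/2$. We construct a finite model in which every parameter has a true ranking and every vote is a noisy copy of that ranking. Given any profile, the ranking computed by ranked pairs is the true one with posterior probability at least $1-\varepsilon$. In particular, the BE for the top loss function is exactly ranked pairs. The model does not depend on the number of voters.

This answers Q2 positively for clones that are consecutive in a tie-breaking ranking (Corollary 1). We also obtain a neutral BE that refines ranked pairs (Theorem 4), and we show that the treatment of ties matters (Theorem 5). Table 1 summarizes these results. The proof of Theorem 3 applies to any finite agenda of yes/no issues (Theorem 6).

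| Version of ranked pairs | BE of a finite framework | Neutrality | Condorcet, Smith | Independence of clones | Comp. |
|---|---|---|---|---|---|
| Fixed tie-breaking | **Y** (Thm. 3) | N | Y | Y* (Cor. 1) | P |
| Our neutral refinement | **Y** (Thm. 4) | Y | Y | N (Thm. 5) | open |
| All tied winners | **N** for $m\ge3$ (Thm. 5) | Y | Y | N [15] | NP-hard [4] |

Table 1: Main results for $m$ alternatives. *With the tie-breaking of [15], for clones that are consecutive in the tie-breaking ranking.

The main obstacle is normalization. Suppose that a rule minimizes an additive score $\sum_{V\in P}d_g(V)$ over some objects $g$. The natural model gives vote $V$ probability $\varphi^{d_g(V)}/Z_g$. If $Z_g$ depends on $g$ at all, then the factor $Z_g^{-n}$ can change the outcome when the number $n$ of voters is large. This already occurs in Condorcet's model. Its normalizer is constant when summed over all tournaments, as in [2]. Summed over the rankings of three alternatives, it is $1+2\varphi+2\varphi^2+\varphi^3$ for a transitive parameter and $3\varphi+3\varphi^2$ for a cyclic one.

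We overcome the obstacle in two steps. Section 3 represents ranked pairs by nonnegative additive scores, each of which vanishes exactly at its own ranking. This makes all normalizers close to 1 for small $\varphi$. Section 4 then builds a model in which they are exactly 1.

Our distributions belong to the classical Babington Smith family (see [9]), in which each pairwise comparison has its own reliability. The parameter space is very large and the noise is very small. We use the model to establish Bayesian optimality and do not propose it as a description of real electorates.

**Related Work and Discussions.** The closest results are the Bayesian refinements of Kemeny [14, 11, 2], of Tideman's approximation to Dodgson's rule [7], and of Borda, maximin, and Copeland$_{0.5}$ [13]. None of these rules is independent of clones. We borrow from this work the use of a small dispersion to turn a sum of likelihoods into a minimum of scores. The correspondence between additive scores and likelihoods is developed in [6, 5, 10]. Our theorem is compatible with the impossibility in [6] because many parameters share one true ranking, so votes need not be independent given that ranking alone.

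If the decision is a whole ranking, a Bayesian refinement is easy to obtain. In Xia's model $\mathcal M^\varphi_{\rm Pair}$, charge a loss of 1 to a ranking that contradicts the true pair. For small $\varphi$ the BE is the leximax rule, which refines ranked pairs [8]. This does not answer Q1. Taking the top of the best ranking compares *minima* of expected losses, whereas a BE over alternatives compares one expected loss per alternative.

Our proofs use the familiar encoding of a lexicographic order by geometric weights. The paired parameters of Section 4 resemble the pairs of sites placed on both sides of a surface in Voronoi meshing [1].

## 2 Preliminaries

Let $\mathcal A$ be a set of $m\ge2$ alternatives and let $\mathcal L(\mathcal A)$ be the set of rankings (linear orders) of $\mathcal A$. A *profile* $P$ is a finite nonempty list of rankings. A *voting rule* maps each profile to a nonempty set of winners. It *refines* another rule if its winners are always among the winners of that rule.

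**Bayesian estimators.** We follow [2, 13]. A *finite model* consists of a finite set $\Theta$ and a probability distribution $\pi_\theta$ on $\mathcal L(\mathcal A)$ for each $\theta\in\Theta$. The prior on $\Theta$ is uniform, and votes are i.i.d. given $\theta$. A *finite framework* adds a loss function $L:\Theta\times\mathcal A\to\mathbb R$. Its BE outputs all minimizers of
$$\mathrm{EL}(a|P)=\sum_{\theta\in\Theta}\Pr(\theta|P)L(\theta,a).$$
In our models each $\theta$ has a *true ranking* $R_\theta$. The *top loss* of $a$ is 0 if $a$ is first in $R_\theta$, and 1 otherwise.

**Edges and states.** An *edge* is an ordered pair $(a,b)$ of distinct alternatives. We identify it with the set of rankings in which $a\succ b$. Let $E$ be the set of edges and let $N=|E|$. For a ranking $V$, define $\delta^V\in\{0,1\}^E$ by $\delta^V_e=1$ if and only if $V\notin e$. In that case $V$ *violates* $e$. Let $\delta^P=\sum_{V\in P}\delta^V$. The majority margin of $e$ in a profile of $n$ votes is $n-2\delta^P_e$, so stronger edges have smaller values. A *Babington Smith distribution* is a positive distribution $\pi$ for which $\log\pi(V)$ is an affine function of $\delta^V$.

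A *state* is a nonempty set $O\subseteq\mathcal L(\mathcal A)$. An edge $e$ is *implied* at $O$ if $O\subseteq e$, *refuted* at $O$ if $O\cap e=\emptyset$, and *free* at $O$ otherwise. Implied and refuted edges keep their status when the state shrinks. A state has no free edge exactly when it is a singleton.

**Definition 1 (Ranked pairs [12]).** *Given $z\in\mathbb R^E$, start from $O=\mathcal L(\mathcal A)$. While a free edge exists, choose a free edge $e$ of minimum value $z_e$ and* lock *it, that is, replace $O$ by $O\cap e$. The outcome is the ranking that remains. Let $\mathrm{RP}(z)$ be the set of possible outcomes.*

The *ranked pairs winners* of $P$ are the top alternatives of the rankings in $\mathrm{RP}(\delta^P)$. If $z$ has distinct coordinates, then $\mathrm{RP}(z)$ is a singleton. A *tie-breaking order* is a bijection $\tau:E\to\{0,\dots,N-1\}$. We write $\mathrm{RP}_\tau(P)$ for the unique ranking in $\mathrm{RP}(\delta^P+\tau/N)$.

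**Axioms.** Anonymity, neutrality, monotonicity, and the Condorcet criterion are as in [13]. A rule satisfies

- *homogeneity* if replicating the whole profile does not change the winners;
- the *Pareto criterion* if $b$ never wins when all voters prefer some fixed $a$ to $b$;
- the *Smith criterion* if the winners lie in the smallest nonempty set whose members all beat all non-members by strict majorities;
- *independence of clones* if, whenever a set $X$ of at least two alternatives is consecutive in every vote, deleting one member of $X$ changes neither the winners outside $X$ nor whether some member of $X$ wins.

The last axiom concerns a family of rules, one for each set of alternatives.

## 3 Ranked Pairs as a Minimum of Linear Scores

**Theorem 1.** *For every $m\ge2$ there are a finite set $\mathcal G$ of integer linear forms on $\mathbb R^E$, a ranking $R_g$ for each $g\in\mathcal G$, and an integer $C$ with the following properties.*

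*(i) For all $g\in\mathcal G$, we have $g(\delta^V)=C$ if $V=R_g$, and $g(\delta^V)\ge C+1$ otherwise.*

*(ii) For all $z\in\mathbb R^E$, if $g$ minimizes $g(z)$ over $\mathcal G$, then $R_g\in\mathrm{RP}(z)$.*

*(iii) $\mathcal G$ is closed under permutations $\sigma$ of $\mathcal A$, and $R_{\sigma g}=\sigma(R_g)$.*

The difficult requirement is that $C$ does not depend on $g$. Without it, we could sort the coordinates of $z$ and give them geometrically decreasing weights. The value of that form at $\delta^R$, where $R$ is the outcome, is the total weight of the rejected edges, and this varies with the order.

To repair this, we subtract a *slack* from the value of each rejected edge. The slack is a piecewise linear function whose active piece equals 1 at $\delta^R$, so it cancels the contribution of that edge. It also falls to 0 at any tie that can change the outcome. The total score therefore stays continuous when such a tie reverses a long chain of later decisions.

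**Proof:** We first measure how close a state is to such a tie. A *conflict* at a state $O$ is a sequence $c=(c_1,\dots,c_p)$ of distinct edges, all free at $O$, with $O\cap c_1\cap\dots\cap c_p=\emptyset$. Thus $2\le p\le N$. Define
$$\ell_c(z)=\sum_{i=1}^N2^{N-i}z_{c_{\min(i,p-1)}}+z_{c_p},\qquad \rho_O(z)=\min_{c\text{ a conflict at }O}\ell_c(z).$$
A free edge and its reverse form a conflict, so $\rho_O$ is finite unless $O$ is a singleton. For singletons we set $\rho_O=+\infty$.

In $\ell_c$, the coefficient of $z_{c_i}$ is $2^{N-i}$ for $i\le p-2$, it is $2^{N-p+2}-1$ for $i=p-1$, and it is 1 for $i=p$. These coefficients are strictly decreasing positive integers with sum $2^N$. Any reordering of a conflict is a conflict. Hence a minimizing conflict is sorted by nondecreasing value.

**Lemma 1.** *Let $e$ be a free edge of minimum value at $O$.*

*(a) $\rho_O(z)\ge2^Nz_e$, with equality if some conflict at $O$ consists of edges of value $z_e$.*

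*(b) If $f$ is free at $O$ and refuted at $O\cap e$, then $\rho_O(z)-2^Nz_e\le z_f-z_e$.*

*(c) $\rho_O(z)\le\rho_{O\cap e}(z)$.*

*(d) Suppose that $z$ has distinct coordinates, and that ranked pairs on $z$ passes through $O$ and has outcome $R$. Then every minimizing conflict $c$ at $O$ satisfies $\ell_c(\delta^R)=1$.*

**Proof:** Part (a) holds because the coefficients are positive and sum to $2^N$. For (b), use the conflict $(e,f)$, whose form is $(2^N-1)z_e+z_f$.

For (c), we may assume that $O\cap e$ is not a singleton. Let $c$ be a minimizing conflict at $O\cap e$. Then $c'=(e,c_1,\dots,c_p)$ is a sorted conflict at $O$. Each of the $N+1$ terms in the definition of $\ell_{c'}(z)$ is at most the corresponding term of $\ell_c(z)$.

For (d), note that $R\in O$, so $R$ violates some edge of $c$. It suffices to show that it violates only $c_p$. Suppose that it violates $c_j$ with $j<p$. Let $H$ be the set of edges locked from state $O$ onward, up to and including the step that refutes $c_j$. All of them are free at $O$. They are locked while $c_j$ is free, so their values are below $z_{c_j}$. Sorting $H\cup\{c_1,\dots,c_j\}$ therefore gives a conflict $c'$ at $O$ whose last edge is $c_j$.

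Compare $\ell_{c'}(z)$ and $\ell_c(z)$ term by term. For $i\le j$, the $i$-th term does not increase, because $z_{c'_i}\le z_{c_i}$ and $c'$ is sorted. For $i>j$, it does not increase, because every value in $c'$ is at most $z_{c_j}\le z_{c_{\min(i,p-1)}}$. The final term strictly decreases, from $z_{c_p}$ to $z_{c_j}$. This contradicts the minimality of $c$. □

We now define a *timed run* on $z$. Initially the state is $O_0=\mathcal L(\mathcal A)$, the slack is $s_0=+\infty$, and every edge $e$ is unvisited and has *time* $T_e=z_e$. Step $k$, for $k=1,\dots,N$, is as follows.

1. Visit an unvisited edge $e_k$ of minimum time, and put $t_k=T_{e_k}$.
2. Put $s_k=\min\{s_{k-1},\ \rho_{O_{k-1}}(z)-2^Nt_k\}$.
3. If $e_k$ is not free at $O_{k-1}$, put $O_k=O_{k-1}$. Otherwise lock it, so that $O_k=O_{k-1}\cap e_k$. Then *reset* $T_f$ to $z_f-s_k$ for every edge $f$ that is free at $O_{k-1}$ and refuted at $O_k$.

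A free edge is always unvisited and has its original time. So each locked edge has minimum value among the free edges, and $O_N=\{R\}$ for some $R\in\mathrm{RP}(z)$. By Lemma 1(b), a time reset in step $k$ is at least $t_k$. Also $t_k$ is at most the value of every edge free at $O_{k-1}$, so Lemma 1(a) shows that the slacks are nonnegative. Therefore
$$t_1\le\dots\le t_N,\qquad +\infty>s_1\ge\dots\ge s_N\ge0. \tag{1}$$

**Lemma 2.** *The numbers $t_1,s_1,\dots,t_N,s_N$ depend only on $z$, and not on how ties between times are broken.*

**Proof:** Call a maximal block of steps with the same $t_k$ a *round*. Suppose that two runs begin a round with the same state $O$, slack $s^-$, visited edges, and times. This is true of the first round. Both runs then have the same minimum time $t$, and their first step sets the slack to
$$s=\min\{s^-,\ \rho_O(z)-2^Nt\}.$$
By Lemma 1(c), the slack equals $s$ throughout the round.

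Suppose that $s=0$. By (1) all later slacks are 0, so no further reset changes any time. In both runs, the remaining $t_k$ are the current times of the unvisited edges in sorted order, and we are done.

Suppose that $s>0$. Let $F$ be the set of edges that are free at $O$ and have value $t$. By Lemma 1(a), the set $O^+=O\cap\bigcap_{e\in F}e$ is nonempty. Only edges of $F$ can be locked in this round. Hence the state always contains $O^+$, and no edge of $F$ is refuted. Every edge of $F$ thus keeps time $t$, is visited in the round, and is implied afterwards. So both runs end the round in state $O^+$.

The edges reset in the round are exactly those free at $O$ and refuted at $O^+$, and each such $f$ gets time $z_f-s$. The edges visited in the round are exactly the previously unvisited edges whose time, after these resets, is $t$. The two runs therefore agree at the end of the round, and the lemma follows by induction. □

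Write $(u_1,\dots,u_{2N})=(t_1,s_1,\dots,t_N,s_N)$, viewed as functions of $z$. In any run, the times and the quantities $t_k$, $s_k$, $\ell_c$, and $\ell_c-2^Nt_k$ (for $k\ge1$) are values of integer linear forms in $z$. These forms are determined by the edges visited and the terms that attain the minima. There are finitely many such choices, so all the forms lie in one finite set $\Lambda$, which contains the coordinates.

Remove from $\mathbb R^E$ all hyperplanes on which two distinct forms of $\Lambda$ agree, and call the remaining open cones *chambers*. Break ties between times by a fixed listing of $E$. On a chamber $D$ every comparison has a fixed result. So the run is the same throughout $D$, and $u_j$ equals a form $u_j^D\in\Lambda$ there. The same choices remain legal on the closure of $D$, since legality is a system of weak inequalities. By Lemma 2, $u_j=u_j^D$ on that closure. Hence **every $u_j$ is continuous**.

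Let $B\ge1$ be an integer bounding the sum of the absolute values of the coefficients of each form in $\Lambda$, and let $K=2B+1$. We will use the following fact twice.

(∗) If $a_1,\dots,a_{2N}$ are integers in $[-2B,2B]$, not all zero, then $\sum_jK^{2N-j}a_j$ has the sign of the first nonzero $a_j$.

Define
$$\Delta=\sum_{j=1}^{2N}K^{2N-j}u_j,\qquad g^D=\sum_{j=1}^{2N}K^{2N-j}u_j^D,\qquad C=\sum_{j\text{ even}}K^{2N-j}.$$

**Lemma 3.** *$\Delta$ is concave. Consequently $\Delta=\min_Dg^D$.*

**Proof:** Let chambers $D$ and $D'$ share a facet in the hyperplane $h=0$. Choose $h$ to have coprime integer coefficients and to be positive on $D$. By continuity, $u_j^{D'}-u_j^D=a_jh$ for some number $a_j$. This number is an integer with $|a_j|\le2B$.

Suppose that $a_1=\dots=a_{j-1}=0$. We claim that $a_j\ge0$. Distinct forms of $\Lambda$ take distinct values on a chamber. So $e_k$ is the first unvisited edge in the listing whose time is given by the same form as $t_k$. By induction, until $u_j$ is computed, the runs on $D$ and $D'$ have the same visited edges, the same states, and the same forms for all times and slacks.

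It follows that $u_j$ is the minimum of the same list of forms on both chambers. If $u_j=t_k$, the list consists of the times of the unvisited edges. If $u_j=s_k$, it consists of $s_{k-1}$ (when $k>1$) and the forms $\ell_c-2^Nt_k$ for the conflicts $c$ at $O_{k-1}$. Thus $u_j^D\le u_j^{D'}$ on $D$, which proves the claim.

By (∗), $g^{D'}-g^D$ is a nonnegative multiple of $h$. So $\Delta=\min\{g^D,g^{D'}\}$ on the closures of the two chambers. Hence $\Delta$ is concave on every line that crosses the hyperplanes one at a time. Such lines are dense and $\Delta$ is continuous, so $\Delta$ is concave. Finally, a linear form that agrees with a concave function on an open set is an upper bound for it everywhere. This gives $\Delta=\min_Dg^D$. □

Points of a chamber have distinct coordinates in a fixed order, so ranked pairs has one outcome on the whole chamber. In the next lemma the forms of $D$ are evaluated at vectors $\delta^V$, which need not lie in $D$.

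**Lemma 4.** *Let $R$ be the outcome on a chamber $D$. Then $g^D(\delta^R)=C$, and $g^D(\delta^V)\ge C+1$ for all $V\ne R$.*

**Proof:** In this proof $t_k$ and $s_k$ denote the linear forms of the run on $D$. There are two cases for $t_k$.

- (A) The edge $e_k$ is free or implied at $O_{k-1}$. Then $t_k=z_{e_k}$ and $R\in e_k$.
- (B) The edge $e_k$ is refuted at $O_{k-1}$. Then $t_k=z_{e_k}-s_i$ for some $i<k$, and every ranking in $O_{k-1}$ violates $e_k$.

Also, either $s_k=s_{k-1}$ with $k>1$, or $s_k=\ell_c-2^Nt_k$ for a conflict $c$ at $O_{k-1}$ that is minimizing on $D$.

We show by induction that $t_k(\delta^R)=0$ and $s_k(\delta^R)=1$. The first equality is immediate in case (A) and reads $1-1=0$ in case (B). The second then follows from the induction hypothesis or from Lemma 1(d). Hence $g^D(\delta^R)=C$.

Now let $V\neq R$. Put $a_{2k-1}=t_k(\delta^V)$ and $a_{2k}=s_k(\delta^V)-1$. These are integers in $[-2B,2B]$, and
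$$g^D(\delta^V)-C=\sum_jK^{2N-j}a_j.$$
Suppose that $a_1=\dots=a_{j-1}=0$, where $j\in\{2k-1,2k\}$. By case (A), $V$ satisfies every edge locked before step $k$, so $V\in O_{k-1}$.

If $j=2k-1$, then $a_j=\delta^V_{e_k}\ge0$ in case (A), and $a_j=1-1=0$ in case (B). If $j=2k$, then either $a_j=a_{j-2}=0$ or $a_j=\ell_c(\delta^V)-1$. The latter is nonnegative, because $V\in O_{k-1}$ violates some edge of $c$ and all coefficients of $\ell_c$ are at least 1.

Thus the first nonzero $a_j$ is positive. One exists, since otherwise $V$ would satisfy all locked edges and equal $R$. The lemma follows from (∗). □

Let $\mathcal G$ be the set of forms $g^D$. By Lemma 4, each $g\in\mathcal G$ has a unique ranking $R_g$ minimizing $g(\delta^V)$, and $R_g$ is the outcome on every chamber $D$ with $g^D=g$. This proves (i).

For (ii), suppose that $g$ is a minimizer at $z$. By Lemma 3, the set $\{\Delta=g\}$ is convex, contains $z$, and has nonempty interior. It therefore has interior points arbitrarily close to $z$. So it contains an open subset of some chamber $D$ whose closure contains $z$. Then $g=g^D$. The run on $D$ is legal at $z$, which gives $R_g\in\mathrm{RP}(z)$.

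For (iii), Lemma 2 shows that $\Delta$ is invariant under relabeling the alternatives. The set $\mathcal G$ consists of the linear forms that agree with $\Delta$ on some nonempty open set, so it is invariant too. The identity $R_{\sigma g}=\sigma(R_g)$ follows from (i). □

## 4 From Scores to Ranking Models

The next theorem turns scores like those of Theorem 1 into exactly normalized distributions. It is not specific to ranked pairs.

Let $\mathcal G$ be any finite set. Suppose that each $g\in\mathcal G$ has a ranking $R_g$, an offset $\eta_g\in\frac1N\mathbb Z$, and a *penalty* $d_g:\mathcal L(\mathcal A)\to\mathbb Z_{\ge0}$ that vanishes exactly at $R_g$. Suppose also that the $R_g$ are not all equal. We call this a *score system*, and define
$$S_g(P)=\eta_g+\sum_{V\in P}d_g(V),\qquad \mathrm{Opt}(P)=\{R_g: g\text{ minimizes }S_g(P)\}.$$

**Theorem 2.** *For every score system and every $0<\varepsilon<1$, there is a finite model with true rankings $R_\theta$ such that*

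*(i) each $\log\pi_\theta$ is a linear combination of two penalties, and $\pi_\theta(R_\theta)\ge1-\varepsilon$;*

*(ii) $\Pr(R_\theta\in\mathrm{Opt}(P)\mid P)\ge1-\varepsilon$ for every profile $P$.*

**Proof:** Let $\Theta_0=\{(g,h)\in\mathcal G^2:R_g\ne R_h\}$. Choose $0<\varphi<1$ so small that
$$m!\,\varphi^{1/4}\le\varepsilon\qquad\text{and}\qquad2|\Theta_0|\,\varphi^{1/(2N)}\le\varepsilon.$$
For $(g,h)\in\Theta_0$, consider
$$Z(\lambda)=\sum_{V\in\mathcal L(\mathcal A)}\varphi^{(1-\lambda)d_g(V)+\lambda d_h(V)}.$$
We have $Z(0)>1$, because $R_g$ alone contributes 1. No ranking has both penalties equal to 0, so $Z(1/4)\le m!\,\varphi^{1/4}<1$. Let $\lambda_{gh}$ be the smallest solution of $Z(\lambda)=1$ in $(0,1/4)$. Then
$$\pi_{gh}(V)=\varphi^{(1-\lambda_{gh})d_g(V)+\lambda_{gh}d_h(V)}$$
is a probability distribution. We assign it the true ranking $R_g$. Every other ranking has probability at most $\varphi^{3/4}$, which proves (i).

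To account for the offsets under the uniform prior, let $q_{gh}=\varphi^{(1-\lambda_{gh})\eta_g+\lambda_{gh}\eta_h}$, and let $q$ be the smallest of these numbers. Let $\Theta$ contain $\lceil q_{gh}/q\rceil$ copies of $(g,h)$.

Fix $P$, write $S_g=S_g(P)$, and put $X_{gh}=(1-\lambda_{gh})S_g+\lambda_{gh}S_h$. There is a $\kappa>0$, common to all pairs, such that the total posterior probability $p_{gh}$ of the copies of $(g,h)$ satisfies
$$\kappa\varphi^{X_{gh}}\le p_{gh}\le2\kappa\varphi^{X_{gh}}. \tag{2}$$

Suppose that $R_g\notin\mathrm{Opt}(P)$. We find a pair whose exponent is at most $X_{gh}-1/(2N)$. Note that distinct scores differ by at least $1/N$.

If $S_h<S_g$, take the pair $(h,g)$. Indeed,
$$X_{gh}-X_{hg}=(1-\lambda_{gh}-\lambda_{hg})(S_g-S_h)\ge\frac1{2N}.$$

If $S_h\ge S_g$, then $X_{gh}\ge S_g$. Let $f\in\mathcal G$ have minimum score. Since $R_g\notin\mathrm{Opt}(P)$, we have $(f,g)\in\Theta_0$ and $S_f<S_g$. Hence
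$$X_{gh}-X_{fg}\ge S_g-X_{fg}=(1-\lambda_{fg})(S_g-S_f)\ge\frac3{4N}.$$

The pair we found has posterior probability at most 1, so (2) gives $p_{gh}\le2\varphi^{1/(2N)}$. Summing over all pairs with $R_g\notin\mathrm{Opt}(P)$ proves (ii). □

## 5 Ranked Pairs as a Bayesian Estimator

We now answer the question of [13] about ranked pairs.

**Theorem 3.** *For every $m\ge2$, every tie-breaking order $\tau$, and every $0<\varepsilon<1/2$, there is a finite model in which each $\pi_\theta$ is a Babington Smith distribution with unique mode $R_\theta$, and*
$$\Pr\big(R_\theta=\mathrm{RP}_\tau(P)\mid P\big)\ge1-\varepsilon\qquad\text{for every profile }P.$$
*On every profile, the BE of this model under the top loss outputs exactly the top alternative of $\mathrm{RP}_\tau(P)$.*

**Proof:** Take $\mathcal G$ and $C$ from Theorem 1, and put $d_g(V)=g(\delta^V)-C$ and $\eta_g=g(\tau/N)$. Every ranking $V$ occurs as some $R_g$, because $\mathrm{RP}(\delta^V)=\{V\}$. By Theorem 1(i), we have a score system. For a profile $P$ of $n$ votes,
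$$S_g(P)=g(\delta^P+\tau/N)-Cn.$$
The last term does not depend on $g$. So Theorem 1(ii) gives $\mathrm{Opt}(P)=\{\mathrm{RP}_\tau(P)\}$.

Apply Theorem 2. Each penalty is affine in $\delta^V$, so each $\pi_\theta$ is a Babington Smith distribution. Its unique mode is $R_\theta$, since $\pi_\theta(R_\theta)>1/2$. The top alternative of $\mathrm{RP}_\tau(P)$ has expected top loss at most $\varepsilon$. Every other alternative has expected top loss at least $1-\varepsilon>\varepsilon$. □

The same model works for any decision that is a function of the true ranking, such as the ranking itself or its top $k$ alternatives. Under the 0-1 loss, the unique optimal decision is the one read off from $\mathrm{RP}_\tau(P)$.

Zavist and Tideman [15] derive a tie-breaking order from a ranking $U$. It sorts pairs of alternatives first by their higher member in $U$ and then by their lower member. Within a pair, the orientation that agrees with $U$ comes first. They prove that ranked pairs is independent of clones when $U$ is the vote of a fixed voter (see also [3, Section 3.1]).

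**Corollary 1.** *The BE of Theorem 3 always selects a single winner and is computable in polynomial time. It satisfies anonymity, homogeneity, monotonicity, and the Pareto, Condorcet, and Smith criteria. If $\tau$ is derived from a ranking $U$ as above, and $U$ is restricted when an alternative is deleted, then these BEs are independent of clones for all clone sets that are consecutive in $U$.*

**Proof:** These are known properties of ranked pairs [12, 15]; we recall why they hold under fixed tie-breaking. The outcome depends only on the order of the coordinates of $\delta^P+\tau/N$, and is computed from that order by $N$ cycle tests. This gives anonymity, homogeneity, and the running time.

The outcome is the unique ranking $R$ such that each edge violated by $R$ contradicts edges of smaller value that $R$ satisfies. Raising the top alternative of $R$ preserves this property, which gives monotonicity. Unanimous edges come first and are jointly consistent, which gives the Pareto criterion. An edge leaving the Smith set lies on no cycle of majority edges, so the outcome satisfies it. This gives the Smith and Condorcet criteria.

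For clones, add $U$ and its reverse to the profile as two votes. This preserves the margins and every clone set that is consecutive in $U$. Now apply the theorem of [15]. □

Fixed tie-breaking violates neutrality. Dropping the offsets restores it.

**Theorem 4.** *For every $m\ge2$, there is a finite framework with the top loss whose BE is anonymous and neutral and outputs only ranked pairs winners.*

**Proof:** Use the penalties from Theorem 3 with all $\eta_g=0$, and apply Theorem 2 with $\varepsilon<1/(m+1)$. Then $\Theta=\Theta_0$. By Theorem 1(iii), permutations of $\mathcal A$ act on $\Theta_0$ and preserve the numbers $\lambda_{gh}$. Thus $\pi_{\sigma\theta}(\sigma V)=\pi_\theta(V)$ and $R_{\sigma\theta}=\sigma(R_\theta)$, so the BE is neutral. Every BE is anonymous.

By Theorem 1(ii), $\mathrm{Opt}(P)\subseteq\mathrm{RP}(\delta^P)$. Hence some ranked pairs winner is first in $R_\theta$ with posterior probability at least $(1-\varepsilon)/m>\varepsilon$. An alternative that is not a ranked pairs winner is first with posterior probability at most $\varepsilon$, so it is not selected. □

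The next theorem shows two limits on the treatment of ties. Its proof uses an idea from Xia's impossibility theorem [13, Theorem 4], that ties of a BE on some profiles force ties on others.

**Theorem 5.** *(a) For $m\ge3$, the rule that outputs all ranked pairs winners is not the BE of any finite framework.*

*(b) If an anonymous and neutral refinement of that rule is independent of clones, then its restriction to three alternatives is not the BE of any finite framework.*

**Proof:** Let $P_i$ consist of $i$ copies each of $a\succ a'\succ b$ and $b\succ a\succ a'$, and two copies each of $a'\succ a\succ b$ and $b\succ a'\succ a$. Place any other alternatives at the bottom in a fixed order. Then $b$ is tied with both $a$ and $a'$, and the margin of $a$ over $a'$ is $2(i-2)$. The ranked pairs winners are $\{a,b\}$ for $i\ge3$ and $\{a',b\}$ for $i=1$.

A rule as in (b) has the same outputs on these profiles. Indeed, after $a'$ is deleted, anonymity and neutrality make both $a$ and $b$ win. So $b$ and at least one of the clones $a,a'$ win in $P_i$, and refinement determines which clone.

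Suppose that a BE has these outputs, and let
$$F(i)=\sum_\theta\big(L(\theta,a)-L(\theta,b)\big)\Pr(P_i|\theta).$$
For $i\ge1$ we can write $F(i)=\sum_jc_jx_j^i$, with finitely many distinct positive numbers $x_j$. Since $F(i)=0$ for all $i\ge3$, the invertibility of Vandermonde matrices gives $c_j=0$ for all $j$. So $F(1)=0$. As $b$ wins in $P_1$, so does $a$, which is a contradiction. □

Finally, Theorem 3 does not depend on transitivity. Let $\Omega$ be a finite set of at least two feasible ballots. An *agenda* is a finite indexed family $E$ of nonempty proper subsets of $\Omega$ that is closed under complement and separates the points of $\Omega$. With $\Omega$ in place of $\mathcal L(\mathcal A)$, Definition 1 is the *ranked agenda* rule of judgment aggregation [8].

**Theorem 6.** *For every such $\Omega$ and agenda $E$, every tie-breaking order $\tau$, and every $0<\varepsilon<1/2$, there is a finite model of i.i.d. ballots from $\Omega$ with the following property. Each $\pi_\theta$ has full support and a unique mode $R_\theta$, and for every profile, $R_\theta$ equals the ranked agenda outcome under $\tau$ with posterior probability at least $1-\varepsilon$. Hence ranked agenda with tie-breaking $\tau$ is the BE of $R_\theta$ under the 0-1 loss.*

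**Proof:** The proofs of Theorem 1(i)–(ii), Theorem 2, and Theorem 3 use only the following facts about rankings and edges. There are finitely many rankings, and at least two. All edges are initially free. The complement of an edge is an edge. A state without free edges is a singleton. All of these hold for agendas, so the proofs apply with $|\Omega|$ in place of $m!$. □

## 6 Future Work

Xia [13] also asked about STV and Copeland$_\alpha$, which we do not treat here. Does the Schulze method have a Bayesian refinement? Our construction relies on the fact that each locked edge is satisfied by the final ranking, and we do not know a substitute for that method. How many parameters does ranked pairs need, and how much noise can the model have? Can a neutral Bayesian refinement of ranked pairs be monotonic and computable in polynomial time on all profiles, including those with ties?

## References

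[1] A. Abdelkader, C. Bajaj, M. Ebeida, A. Mahmoud, S. Mitchell, J. Owens, and A. Rushdi. VoroCrust: Voronoi meshing without clipping. *ACM Transactions on Graphics*, 39(3), 2020.

[2] H. Azari Soufiani, D. C. Parkes, and L. Xia. A statistical decision-theoretic framework for social choice. In *Proc. NIPS*, 2014.

[3] R. E. Berker, S. Casacuberta, I. Robinson, C. Ong, V. Conitzer, and E. Elkind. From independence of clones to composition consistency: A hierarchy of barriers to strategic nomination. arXiv:2502.16973, 2025.

[4] M. Brill and F. Fischer. The price of neutrality for the ranked pairs method. In *Proc. AAAI*, pages 1299–1305, 2012.

[5] V. Conitzer, M. Rognlie, and L. Xia. Preference functions that score rankings and maximum likelihood estimation. In *Proc. IJCAI*, pages 109–115, 2009.

[6] V. Conitzer and T. Sandholm. Common voting rules as maximum likelihood estimators. In *Proc. UAI*, pages 145–152, 2005.

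[7] E. Elkind and N. Shah. Electing the most probable without eliminating the irrational: Voting over intransitive domains. In *Proc. UAI*, pages 182–191, 2014.

[8] J. Lang, G. Pigozzi, M. Slavkovik, L. van der Torre, and S. Vesic. A partial taxonomy of judgment aggregation rules and their properties. *Social Choice and Welfare*, 48, 2017. arXiv:1502.05888.

[9] C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44:114–130, 1957.

[10] M. Pivato. Voting rules as statistical estimators. *Social Choice and Welfare*, 40(2):581–630, 2013.

[11] A. D. Procaccia, S. J. Reddi, and N. Shah. A maximum likelihood approach for selecting sets of alternatives. In *Proc. UAI*, 2012.

[12] T. N. Tideman. Independence of clones as a criterion for voting rules. *Social Choice and Welfare*, 4:185–206, 1987.

[13] L. Xia. Bayesian estimators as voting rules. In *Proc. COMSOC*, 2016; also in *Proc. UAI*, 2016. We refer to the COMSOC version.

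[14] H. P. Young. Condorcet's theory of voting. *American Political Science Review*, 82:1231–1244, 1988.

[15] T. M. Zavist and T. N. Tideman. Complete independence of clones in the ranked pairs rule. *Social Choice and Welfare*, 6:167–173, 1989.
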